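# Half-Sample Refitting for Subgroup Fairness: Optimal supIPM Guarantees without Model Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup fairness asks that predictions be distributed alike across many overlapping groups. Kim et al. (2026) measure it by the supremum Integral Probability Metric (supIPM). Their bound on its estimation error involves the Rademacher complexity of the model class at the sample size of the smallest group, so it says little about large models. We remove the model class from this guarantee. Our procedure, Half-sample Refitting for Fairness (HRF), answers a query by running a given training algorithm on a random half of an unlabeled sample together with the query. For every training algorithm, the population supIPM of HRF exceeds the average training supIPM by an error that depends only on the discriminators and the groups. With constrained risk minimization, HRF also competes in risk with the best fair model. We prove that the resulting fairness rate is minimax optimal, up to universal constants, for every bounded discriminator class. Accurate learners that output a member of the model class, or a mixture of members, cannot attain this rate.

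## 1 Introduction

A model that decides on loans or jobs is checked for fairness on a sample and then used on a population. When there are several sensitive attributes, the check must also cover their intersections (Kearns et al., 2018). These contain few observations, and a flexible model can look fair on them merely by overfitting.

Formally, each individual has sensitive attributes $s\in\{0,1\}^q$, and we are given a collection $\mathcal W$ of *subgroup-subsets* $W\subseteq\{0,1\}^q$. The supIPM of a model is the largest distance, over $W\in\mathcal W$, between its output distributions on $W$ and on $W^c$. Distance is measured by a class $\mathcal G$ of discriminators bounded by $B$. Theorem 3.1 of Kim et al. (2026) bounds the estimation error of supIPM over a model class $\mathcal F$, with probability $1-1/n$, by

$$
4\mathcal R_{n_{\mathcal W}}(\mathcal G\circ\mathcal F)+2B\sqrt{\frac{2\log(2n|\mathcal W|)}{n_{\mathcal W}}}. \tag{1}
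$$

Here $\mathcal R$ is Rademacher complexity, and $n_{\mathcal W}$ is the smallest number of observations in any $W$ or $W^c$. For a class of dimension $d$, the first term is of order $\sqrt{d/n_{\mathcal W}}$. Every protected group therefore needs enough data to fit the whole model by itself.

Our goal is a guarantee in which $\mathcal F$ does not appear. A sharper analysis cannot deliver it for the trained model, so we change the way the training algorithm is used. Our contributions are as follows.

1. We introduce HRF and prove a version of (1) for **every training algorithm**, with the complexity of $\mathcal G$ alone in place of $\mathcal R(\mathcal G\circ\mathcal F)$ (Theorem 4.1). For scalar predictions and the usual IPMs, the first term of (1) disappears.
2. We replace $\log|\mathcal W|$ by $v\log(e/p)$ for a subset of probability $p$, where $v$ is the VC dimension of $\mathcal W$ (Theorem 4.2).
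3. We give a learner that pays for $\mathcal F$ only in its risk, and there at the full sample size (Theorem 4.3).
4. We prove a matching fairness lower bound for every $\mathcal G$ (Theorem 5.1). We also show that the term $\sqrt{d/n_{\mathcal W}}$ is unavoidable for mixtures over $\mathcal F$ (Theorem 5.2).

## 2 Related Works

Most fairness guarantees rest on uniform convergence, and so charge each group for the model class (Agarwal et al., 2018; Kearns et al., 2018; Kim et al., 2026). Bounds that adapt to the probability $p$ of a group appear in Tosh and Hsu (2022). Sun et al. (2026) use one of order $\sqrt{(d+v)\log(e/p)/(np)}$. For the different goal of small risk on every group, dependence on $d$ is necessary (Okoroafor, 2026). Lee et al. (2026) give an exact surrogate for a subgroup gap in clustering, which concerns the empirical gap.

Some methods avoid model complexity in particular settings. Cotter et al. (2019) use separate datasets for the model and the Lagrange multipliers. Their analysis uses a model that is feasible with a positive margin, and their oracle-based bound is polynomial in the number of constraints. Post-processing gives guarantees independent of the base model for disjoint groups and scalar outputs (Chzhen et al., 2020), and for parametric corrections of a classifier (Xian and Zhao, 2024). These results concern specific algorithms.

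Our ingredients come from several sources. Training with the query is the idea of transduction and full conformal prediction (Vapnik, 1998; Vovk et al., 2005). By itself it gives guarantees only on average over the training sample (Bian and Barber, 2023). Averaging over subsamples is subagging (Bühlmann and Yu, 2002). Identity (2) below is the double counting that expresses leave-$p$-out estimates through leave-one-out estimates (Celisse and Mary-Huard, 2018). Controlling an average over splits by convexity goes back to Hoeffding (1963) and Blum et al. (1999). Aden-Ali et al. (2023) turn leave-one-out bounds into high-probability risk bounds by a different route.

**Our approach.** We combine these ideas to make the in-sample fairness of an arbitrary algorithm a hold-out quantity. The guarantee holds with high probability over the sample, for all subsets and discriminators at once. It needs no stability, convexity or margin assumption.

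## 3 Subgroup-subset fairness

### 3.1 Problem setting

Let $(X,S,Y)\sim\mathbb P$, and let $u_j=(x_j,s_j)$, $j\in[n]$, be independent copies of $U=(X,S)$. A model $f$, possibly randomized, maps $u$ to an output space $\mathcal A$. All spaces are standard Borel and all maps are measurable. Function classes are countable, or can be replaced by countable subclasses in all suprema.

Write $\mu(g)=\int g\,d\mu$. For a signed measure $\mu$ of total mass zero, put $\|\mu\|=\sup_{g\in\mathcal G}|\mu(g)|$. Thus $\mathrm{IPM}_{\mathcal G}(\mu,\mu')=\|\mu-\mu'\|$. We assume

$$
D:=\sup_{g\in\mathcal G}\ \sup_{a,a'\in\mathcal A}|g(a)-g(a')|\in(0,\infty).
$$

In the setting of (1), $D\le 2B$.

For $V\subseteq\{0,1\}^q$, let $p_V=\mathbb P(S\in V)$, $I_V=\{j:s_j\in V\}$ and $n_V=|I_V|$. We assume $0<p_W<1$ for $W\in\mathcal W$. Let $\overline{\mathcal W}$ consist of the members of $\mathcal W$ and their complements, so that $n_{\mathcal W}=\min_{V\in\overline{\mathcal W}}n_V$.

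### 3.2 Supremum IPM and the complexity of the discriminators

Let $\mathbb P_{f,V}$ be the law of $f(U)$ given $S\in V$. For a learned $f$, the training data are held fixed in this law. For $T\subseteq[n]$, let $\mathbb P^T_{f,V}$ be the empirical law of $f(u_j)$, $j\in I_V\cap T$. If this index set is empty, we use $\mathbb P^T_{f,V^c}$ instead, or a fixed point mass if $T=\emptyset$. Define

$$
\Delta_W(f)=\|\mathbb P_{f,W}-\mathbb P_{f,W^c}\|,\qquad
\Delta^T_W(f)=\|\mathbb P^T_{f,W}-\mathbb P^T_{f,W^c}\|.
$$

Their maxima over $W\in\mathcal W$ are the population supIPM $\Delta_{\mathcal W}(f)$ and the empirical supIPM $\Delta^T_{\mathcal W}(f)$.

With independent uniform signs $\xi_i$, set $r(0)=0$ and

$$
r(k)=\sup_{a,a'\in\mathcal A^k}\mathbb E\Big\|\sum_{i=1}^k\xi_i(\delta_{a_i}-\delta_{a_i'})\Big\|,\qquad \rho_k=\frac{r(k)}k .
$$

The quantity $\rho_k$ is a worst-case Rademacher complexity of $\mathcal G$ on the output space, and involves no model. Appendix A.4 shows that $\rho_k\le4/\sqrt k$ for the Wasserstein, Kolmogorov–Smirnov and sigmoid IPMs on $[0,1]$. The same holds in any dimension for the maximum mean discrepancy (MMD) with a kernel bounded by one.

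Throughout, $c,C,C_0$ denote positive universal constants.

## 4 Half-Sample Refitting Algorithm

### 4.1 Algorithm: Half-sample Refitting for Fairness (HRF)

A *training rule* $\mathsf{Train}$ maps a finite multiset of unlabeled points to a deterministic model. It may also use a labeled sample and a random seed, both independent of $u_1,\dots,u_n$. An algorithm that depends on the order of its input becomes such a rule once the input is sorted. One example is the DRAF algorithm of Kim et al. (2026), with the loss computed on the labeled sample and the fairness penalty computed on the multiset.

> **HRF.** To predict at a query $u$:
> 1. Draw a fresh, uniformly random subset $T\subseteq[n]$.
> 2. Run $\mathsf{Train}$ on the points $(u_j)_{j\in T}$ together with $u$.
> 3. Return the value of the resulting model at $u$.

We call this randomized predictor $\hat f$, and write $\pi_T(u)$ for its output when $T$ is drawn. Let $f_T=\mathsf{Train}((u_j)_{j\in T})$, and let $\mathbb E_T$ denote the average over all $T\subseteq[n]$.

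For $j\notin T$ we have $\pi_T(u_j)=f_{T\cup\{j\}}(u_j)$. Reindexing by $(T,j)\mapsto(T\cup\{j\},j)$ therefore gives, for any functions $h_j$,

$$
\mathbb E_T\sum_{j\notin T}h_j(\pi_T(u_j))=\mathbb E_T\sum_{j\in T}h_j(f_T(u_j)). \tag{2}
$$

The right side is an in-sample quantity, which training controls. The left side evaluates each $\pi_T$ on points independent of it, so it requires no uniformity over models.

### 4.2 A model-free bound for supIPM

All proofs are in Appendix A.2.

**Theorem 4.1.** *Let $\eta\in(0,1)$, and define $\operatorname{err}(0)=\infty$ and*

$$
\operatorname{err}(N)=2\rho_N+D\,\frac{1+\sqrt{2\log(2|\mathcal W|/\eta)}}{\sqrt N}.
$$

*For every training rule and every $\mathbb P$, with probability at least $1-\eta$,*

$$
\big\|\mathbb P_{\hat f,V}-\mathbb E_T\mathbb P^T_{f_T,V}\big\|\le\operatorname{err}(n_V)\qquad\text{for all }V\in\overline{\mathcal W}.
$$

*On this event, $\Delta_W(\hat f)\le\mathbb E_T\Delta_W^T(f_T)+\operatorname{err}(n_W)+\operatorname{err}(n_{W^c})$ for all $W\in\mathcal W$. In particular,*

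$$
\Delta_{\mathcal W}(\hat f)-\mathbb E_T\Delta^T_{\mathcal W}(f_T)\le4\rho_{n_{\mathcal W}}+2D\,\frac{1+\sqrt{2\log(2|\mathcal W|/\eta)}}{\sqrt{n_{\mathcal W}}}. \tag{3}
$$

Kim et al. (2026) use scalar scores and sigmoid discriminators in their main experiments. In that setting the right side of (3) is $O\big(\sqrt{\log(2|\mathcal W|/\eta)/n_{\mathcal W}}\big)$, whatever the network and the optimizer.

Any upper bound on the empirical supIPM, such as their doubly regressing gap, can replace $\Delta^T_{\mathcal W}$ in (3). Its average training value then certifies the population fairness of $\hat f$. For a small $\mathcal F$ and a very rich $\mathcal G$, bound (1) can still be smaller than (3).

**The role of subsampling.** Adding the query to the full sample is not enough, as an example in the spirit of Bian and Barber (2023) shows. Let $x,s$ be independent fair bits and $\mathcal G=\{\mathrm{id}\}$. Let the rule return $f(x,s)=x\oplus s\oplus z$, where $z$ is the parity of the $x$'s in its input. Each such model is perfectly fair. Yet refitting on the full sample plus the query predicts $s\oplus x_1\oplus\dots\oplus x_n$, whose gap is one.

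### 4.3 Large collections of subgroup-subsets

Suppose $\mathcal W$ has VC dimension at most $v$, where $v\ge1$. Put

$$
\varepsilon_n(p,\eta)=\rho_{\lceil np\rceil}+D\sqrt{\frac{v\log(e/p)+\log(1/\eta)}{np}} .
$$

**Theorem 4.2.** *Fix a training rule and a model $f$. Each of the following holds with probability at least $1-\eta$, simultaneously for all $V\in\overline{\mathcal W}$:*

*(i) $\|\mathbb P_{\hat f,V}-\mathbb E_T\mathbb P^T_{f_T,V}\|\le C_0\,\varepsilon_n(p_V,\eta)$;*

*(ii) $\|\mathbb P_{f,V}-\mathbb P^{[n]}_{f,V}\|\le C_0\,\varepsilon_n(p_V,\eta)$.*

Part (ii) also refines (1) for models used without refitting. Apply it to the identity map, with $\mathcal G\circ\mathcal F$ as the discriminator class. The result is a two-sided bound, uniform over $\mathcal F$, that adapts to the size of each subset. For binary classifiers of VC dimension $d$, its order is $\sqrt{(d+v\log(e/p)+\log(1/\eta))/(np)}$, with no logarithm multiplying $d$. Part (i) removes $d$ altogether.

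### 4.4 Accuracy of HRF

Let $\ell$ be a loss with values in $[0,1]$, and let $L(f)=\mathbb E\,\ell(Y,f(U))$. Let $\hat L$ be the empirical risk on an independent labeled sample of size $n$. Assume that $\mathcal F$ contains a constant model. Fix a fairness level $\beta\ge0$ and $\alpha,\eta\in(0,1)$.

Consider the rule that minimizes $\hat L$ over $\mathcal F$ subject to the following constraints. For each $W\in\mathcal W$, the empirical gap between $W$ and $W^c$ on the input multiset is at most $\beta+\mathrm{slack}_W$. The constant model is always feasible, and we assume that the minimum is attained. Below, $m$ is the size of the multiset and $k_V$ is the number of its points in $V$. A slack involving a zero count is infinite.

**Theorem 4.3.** *Let $f^*\in\mathcal F$ satisfy $\Delta_{\mathcal W}(f^*)\le\beta$. For either choice of slack below, with probability at least $1-6\eta$,*

$$
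L(\hat f)\le L(f^*)+\alpha+6\mathcal R_n(\ell\circ\mathcal F)+\frac{1+3\sqrt{2\log(1/\eta)}}{\sqrt n}, \tag{4}
$$

*and the corresponding fairness bound holds.*

*(i) Let $t=\log\frac{2|\mathcal W|}{\alpha\eta}$, $\tau(k)=\rho_k+D\sqrt{t/(2k)}$ and $\mathrm{slack}_W=\tau(k_W)+\tau(k_{W^c})$. Then for all $W\in\mathcal W$, with $N=\min\{n_W,n_{W^c}\}$,*

$$
\Delta_W(\hat f)\le\beta+12\rho_N+D\,\frac{6+4\sqrt{2t}}{\sqrt N}.
$$

*(ii) Suppose $\gamma\le p_W\le1-\gamma$ for all $W\in\mathcal W$, and let $\mathrm{slack}_W=2C_0\varepsilon_m(\gamma,\alpha\eta)$. Then*

$$
\Delta_{\mathcal W}(\hat f)\le\beta+C\varepsilon_n(\gamma,\alpha\eta).
$$

*This last bound also holds in expectation.*

For example, take binary classifiers of VC dimension $d$. At constant confidence, excess risk $O(\alpha)$ and fairness violation $\epsilon$ are obtained from

$$
n=O\Big(\frac d{\alpha^2}+\frac{v\log(1/\gamma)+\log(1/\alpha)}{\gamma\epsilon^2}\Big)
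$$

observations. Uniform convergence requires the additional term $d/(\gamma\epsilon^2)$.

## 5 Lower Bounds

### 5.1 Optimality for every discriminator class

A constant predictor is perfectly fair, so a lower bound must require some accuracy. A small constant risk is enough.

**Theorem 5.1.** *Fix any $\mathcal G$ with $0<D<\infty$, and integers $n,v\ge1$ and $J\ge2$. Let $\gamma=1/J$ and $N=\lceil\gamma n\rceil$. There exist $q$, a collection $\mathcal W$, a finite class $\mathcal F$ containing a constant, a loss, and a finite family of distributions with the following properties.*

*(a) $\mathcal W$ has VC dimension at most $v$, and $|\mathcal W|\le J^v$. Under each distribution, $p_W=\gamma$ for all $W\in\mathcal W$, $\mathcal R_n(\ell\circ\mathcal F)\le1/\sqrt n$, and some $f^*\in\mathcal F$ has $L(f^*)=\Delta_{\mathcal W}(f^*)=0$.*

*(b) Suppose a learner maps $n$ labeled examples to an arbitrary randomized predictor $\tilde f$, and $\mathbb EL(\tilde f)\le2^{-11}$ under each distribution. Then, under one of them,*

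$$
\mathbb E\Delta_{\mathcal W}(\tilde f)\ge c\left(\rho_N+D\min\Big\{1,\sqrt{\frac{v\log(1/\gamma)}N}\Big\}\right). \tag{5}
$$

To compare, take $\beta=0$ in Theorem 4.3(ii), let $\alpha,\eta$ be small absolute constants, and let $n$ exceed an absolute constant. On every problem satisfying (a), HRF then has expected risk at most $2^{-11}$. Its expected supIPM is at most a constant times the right side of (5). It uses $2n$ observations, which changes only the constants, since $\rho_N/2\le\rho_{2N}\le\rho_N$.

Thus (5) is the minimax rate for every $\mathcal G$, with no logarithmic gap. Since $v\log(1/\gamma)\ge\log|\mathcal W|$ here, the dependence on $|\mathcal W|$ in Theorem 4.3(i) is also sharp.

### 5.2 Mixtures must pay for the model class

A *mixture learner* outputs a distribution $Q$ on $\mathcal F$, and predicts with a model drawn from $Q$ independently of the query. This covers every method that returns one trained model. It also covers the reductions of Agarwal et al. (2018) and Kearns et al. (2018).

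**Theorem 5.2.** *Let $n,d\ge1$ and $0<\gamma\le1/2$. Take $\mathcal A=\{0,1\}$, $\mathcal G=\{\mathrm{id}\}$, the zero-one loss, and a single subset $W$. There are a class $\mathcal F$ of $2^d+2$ models, including both constants, and a family of distributions with $p_W=\gamma$, such that the following holds. Suppose that a mixture learner receives $n$ labeled examples and, under each distribution, has expected risk at most $1/64$ above that of the best perfectly fair model in $\mathcal F$. Then, under one of the distributions,*

$$
\mathbb E\Delta_W(Q)\ge\frac1{32}\min\Big\{1,\sqrt{\frac d{\gamma n}}\Big\}.
$$

Take $\gamma=n^{-1/2}$ and $d=\lceil\sqrt n\rceil$. Every such learner then has worst-case expected gap at least $1/32$. On the same problems, Theorem 4.3 gives HRF excess risk $O(n^{-1/4})$ and gap $O(n^{-1/4}\sqrt{\log n})$.

## 6 Concluding Remarks

Refitting on a random half-sample that contains the query transfers the empirical subgroup fairness of any algorithm to the population. The model class then affects only the risk, and the remaining fairness rate is optimal for every discriminator class.

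The guarantee has costs. HRF is randomized and calls the training rule once per query, and we have not evaluated it experimentally. The argument also uses the fact that demographic parity does not involve the label of the query. Reducing the number of refits and treating equalized odds remain open.

# Appendix

## A Theoretical Studies

### A.1 Omitted Definitions and Standard Inequalities

For i.i.d. $z_j$, the Rademacher complexity is $\mathcal R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_j\xi_jh(z_j)$. We write $\operatorname{avg}_V$ for the uniform average over a finite set $V$. We use the following results.

**Bounded differences** (Boucheron et al., 2013, Chapter 6). Let $Z$ be a function of independent variables, and suppose that changing the $j$th changes $Z$ by at most $c_j$. Then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\exp(\lambda^2\sum_jc_j^2/8)$.

**Khinchin's inequality** (Szarek, 1976). $\mathbb E|\xi_1+\dots+\xi_j|\ge\sqrt{j/2}$.

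**Packing** (Haussler, 1995). Consider a family of subsets of $[n]$ with VC dimension at most $v$ and pairwise Hamming distances at least $\epsilon n$, where $0<\epsilon\le1$. It has at most $e(v+1)(2e/\epsilon)^v$ members.

**Talagrand's inequality, moment form** (Giné et al., 2000). Let $Z=\sup_h|\sum_j(h(z_j)-\mathbb Eh(z_j))|$, where the $z_j$ are independent, $|h|\le b$, and $\sum_j\operatorname{Var}h(z_j)\le s^2$. Then $\|Z\|_{L^t}\le C(\mathbb EZ+s\sqrt t+bt)$ for all $t\ge1$.

### A.2 Proofs

**Proof of Theorem 4.1.** Condition on the labeled sample and the seed. Fix $V\in\overline{\mathcal W}$, and condition also on $I=I_V$. We may assume $N=|I|\ge1$. The $u_j$ remain independent, and those with $j\in I$ have the law of $U$ given $S\in V$. Put

$$
\mu_T=\mathbb P_{\pi_T,V},\qquad \nu_T=\mathbb P^T_{f_T,V},\qquad w_T=\frac{2|I\cap T|}N .
$$

Then $\mathbb P_{\hat f,V}=\mathbb E_T\mu_T$. Since $|I\cap T|$ is binomial, $\mathbb E_Tw_T=1$ and $\mathbb E_T|w_T-1|\le1/\sqrt N$.

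Identity (2) gives

$$
\mathbb E_T[w_T\nu_T]=\frac2N\mathbb E_T\sum_{j\in I\setminus T}\delta_{\pi_T(u_j)}.
$$

Using $2|I\setminus T|/N=2-w_T$, we obtain

$$
\mathbb E_T\nu_T-\mathbb E_T\mu_T
=\mathbb E_T\big[(1-w_T)(\nu_T+\mu_T)\big]
+\mathbb E_T\,\frac2N\sum_{j\in I\setminus T}\big(\delta_{\pi_T(u_j)}-\mu_T\big).
$$

The first measure on the right has total mass zero. We may therefore shift each $g$ so that $|g|\le D/2$, which bounds the norm of this measure by $D\,\mathbb E_T|1-w_T|\le D/\sqrt N$.

The second measure has norm at most $\mathbb E_TZ_T$, where

$$
Z_T=\frac2N\Big\|\sum_{j\in I\setminus T}(\delta_{\pi_T(u_j)}-\mu_T)\Big\|.
$$

Fix $T$ and condition on $(u_j)_{j\in T}$. The map $\pi_T$ is now fixed, so the outputs $\pi_T(u_j)$, $j\in I\setminus T$, are i.i.d. with law $\mu_T$. By Lemma A.1(a,c), $Z_T$ has conditional mean at most $2\rho_N$. Each of these at most $N$ outputs changes $Z_T$ by at most $2D/N$. Bounded differences, followed by integration over $(u_j)_{j\in T}$, gives

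$$
\mathbb E[e^{\lambda Z_T}\mid I]\le\exp\Big(2\lambda\rho_N+\frac{\lambda^2D^2}{2N}\Big),\qquad\lambda>0 .
$$

By Lemma A.2, $\mathbb E_TZ_T\le2\rho_N+D\sqrt{2t/N}$ with probability at least $1-e^{-t}$. Take $t=\log(2|\mathcal W|/\eta)$, remove the conditioning, and take a union bound over $V$. The other claims follow from the triangle inequality, convexity of the norm, and monotonicity of $\rho_k$. ∎

**Proof of Theorem 4.2.** Taking complements preserves VC dimension. It therefore suffices to treat $V\in\mathcal W$ with failure probability $\eta/2$. Fix $a_0\in\mathcal A$ and shift each $g$ so that $g(a_0)=0$. Then $|g|\le D$.

For $p=2^{-i}$, $i\ge0$, let

$$
\mathcal V_p=\{V\in\mathcal W:p/2<p_V\le p\},\qquad\Lambda=v\log(e/p)+\log(1/\eta).
$$

The function $\varepsilon_n(\cdot,\eta)$ is nonincreasing, so it is enough to prove the bound $C\varepsilon_n(p,\eta)$ on $\mathcal V_p$. If $np<\Lambda$, then $\varepsilon_n(p,\eta)\ge D$ and there is nothing to prove. Assume $np\ge\Lambda$, and define

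$$
Z_T=\sup_{V\in\mathcal V_p,\,g\in\mathcal G}\Big|\sum_{j\notin T}\Big(\mathbb I(s_j\in V)g(\pi_T(u_j))-p_V\mathbb P_{\pi_T,V}(g)\Big)\Big|,
\qquad Z^0=\max_{V\in\mathcal V_p}|n_V-np_V|.
$$

Take $t=i+\log(8/\eta)\le C\Lambda$. Lemma A.3 applies to $Z_T$ conditionally on $(u_j)_{j\in T}$, and its counting case applies to $Z^0$. With Minkowski's inequality, it gives

$$
\|\mathbb E_TZ_T\|_{L^t}+D\|Z^0\|_{L^t}\le Cnp\,\varepsilon_n(p,\eta).
$$

By Markov's inequality, outside an event of probability $2e^{-t}$,

$$
\mathbb E_TZ_T+DZ^0\le Cnp\,\varepsilon_n(p,\eta). \tag{6}
$$

These failure probabilities sum over $i$ to less than $\eta/2$.

For $V\in\mathcal V_p$, put $w_T=2|I_V\cap T|/(np_V)$ and $w_T'=2(n-|T|)/n$. By (2), for every $g$,

$$
\Big|\mathbb E_T\big[w_T\mathbb P^T_{f_T,V}(g)\big]-\mathbb E_T\big[w_T'\mathbb P_{\pi_T,V}(g)\big]\Big|\le\frac{2\mathbb E_TZ_T}{np_V}.
$$

Replacing both weights by one costs at most $D(\mathbb E_T|w_T-1|+\mathbb E_T|w'_T-1|)$. We have

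$$
\mathbb E_T|w_T-1|\le\frac{\sqrt{n_V}+Z^0}{np_V}\le\frac{2\sqrt{np}+2Z^0}{np_V},\qquad \mathbb E_T|w'_T-1|\le\frac1{\sqrt n}.
$$

Since $p_V>p/2$, inequality (6) proves (i).

For (ii), define $Z$ like $Z_T$, with $f$ in place of $\pi_T$ and the sum over all $j\in[n]$. Then (6) holds for $Z$ in the same way. The quantity $\frac{n_V}{np_V}\mathbb P^{[n]}_{f,V}(g)$ is within $Z/(np_V)$ of $\mathbb P_{f,V}(g)$. It is also within $DZ^0/(np_V)$ of $\mathbb P^{[n]}_{f,V}(g)$. This proves (ii). ∎

**Proof of Theorem 4.3.**

*Fairness in (i).* We may assume $N\ge1$. The constraints give

$$
\Delta_W^T(f_T)\le\beta+\sum_{V\in\{W,W^c\}}\min\{D,\tau(k_V)\},\qquad k_V=|I_V\cap T|.
$$

Since $\mathbb E_T|2k_V/n_V-1|\le1/\sqrt{n_V}$, the fraction of $T$ with $k_V<n_V/4$ is at most $2/\sqrt{n_V}$. For all other $T$, monotonicity of $r$ gives $\tau(k_V)\le4\rho_{n_V}+D\sqrt{2t/n_V}$. Adding the errors of Theorem 4.1 proves the bound, with failure probability $\eta$.

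*Fairness in (ii).* Likewise, $|T|<n/4$ for a fraction at most $2/\sqrt n$ of the sets $T$. For the others, $\varepsilon_{|T|}(\gamma,\alpha\eta)\le4\varepsilon_n(\gamma,\alpha\eta)$. Hence, deterministically,

$$
\mathbb E_T\Delta_{\mathcal W}^T(f_T)\le\beta+C\varepsilon_n(\gamma,\alpha\eta).
$$

Now apply Theorem 4.2(i). That theorem holds at every confidence level, so integrating its tail also gives the bound in expectation.

*Feasibility of $f^*$.* For each fixed $T$, the model $f^*$ is infeasible with probability at most $\alpha\eta$. In case (i), condition on $I_V\cap T$. Lemma A.1(c) and bounded differences give $\|\mathbb P^T_{f^*,V}-\mathbb P_{f^*,V}\|\le\tau(k_V)$ except with probability $e^{-t}$, and we sum over $V\in\overline{\mathcal W}$. In case (ii), use Theorem 4.2(ii) with sample size $|T|$. By Markov's inequality, with probability at least $1-\eta$, the model $f^*$ is feasible for all but a fraction $\alpha$ of the sets $T$.

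*Risk of the models $f_T$.* Let $t_0=\log(1/\eta)$. By symmetrization and bounded differences, with probability at least $1-2\eta$,

$$
\sup_{f\in\mathcal F}(L-\hat L)(f)\le2\mathcal R_n(\ell\circ\mathcal F)+\sqrt{\frac{t_0}{2n}},\qquad(\hat L-L)(f^*)\le\sqrt{\frac{t_0}{2n}}.
$$

Whenever $f^*$ is feasible, $\hat L(f_T)\le\hat L(f^*)$. Since the loss is at most one,

$$
\mathbb E_TL(f_T)\le L(f^*)+\alpha+2\mathcal R_n(\ell\circ\mathcal F)+\sqrt{2t_0/n}. \tag{7}
$$

*Risk of $\hat f$.* For the analysis only, attach to each $u_j$ a label $y_j$ drawn from the conditional law of $Y$. Write $\ell_j(f)=\ell(y_j,f(u_j))$ and $w_T=2|T|/n$. We have $L(\hat f)=\mathbb E_TL(\pi_T)$, and (2) gives

$$
\begin{aligned}
L(\hat f)-\mathbb E_TL(f_T)={}&\mathbb E_T\big[(w_T-1)(L(\pi_T)+L(f_T)-1)\big]\\
&+\mathbb E_T\frac2n\sum_{j\notin T}\big(L(\pi_T)-\ell_j(\pi_T)\big)
+\mathbb E_T\frac2n\sum_{j\in T}\big(\ell_j(f_T)-L(f_T)\big).
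\end{aligned}
$$

The first term is at most $1/\sqrt n$.

In the second term, fix $T$ and condition on $\pi_T$. The summands are then independent and centered. Bounded differences and Lemma A.2 bound this term by $\sqrt{2t_0/n}$, except with probability $\eta$.

The third term is at most $\mathbb E_T\frac2n\sup_{f\in\mathcal F}\sum_{j\in T}(\ell_j(f)-L(f))$. For fixed $T$, Jensen's inequality bounds the mean of this supremum by its mean for $T=[n]$, which is at most $2n\mathcal R_n(\ell\circ\mathcal F)$. Bounded differences and Lemma A.2 therefore bound the third term by $4\mathcal R_n(\ell\circ\mathcal F)+\sqrt{2t_0/n}$, except with probability $\eta$.

Adding (7) proves (4). The failure probabilities, including the one for fairness, total $6\eta$. ∎

**Proof of Theorem 5.1.** We give one construction and instantiate it twice, once for each term of (5).

*Construction.* Take $v'\le v$ and $k$ such that $\Omega=[v']\times[J]\times[k]$ has at least $n$ elements. Identify $\Omega$ with a subset of $\{0,1\}^q$. Let $\mathcal W$ consist of the sets

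$$
W_\phi=\{(m,\phi(m),i):m\in[v'],\ i\in[k]\},\qquad\phi:[v']\to[J].
$$

There are $J^{v'}$ of them. Two points with the same first coordinate cannot be shattered, so the VC dimension is at most $v'$.

Choose outputs $a_i^+,a_i^-\in\mathcal A$ for $i\in[k]$, and write $a_\omega^\pm=a_i^\pm$ for $\omega=(m,l,i)$. For $\sigma\in\{\pm1\}^\Omega$, define $\mathbb P_\sigma$ as follows. The attribute $S=\omega$ is uniform on $\Omega$. With probability $1/2$ we set $(X,Y)=(\sigma_\omega,a_\omega^{\sigma_\omega})$. Otherwise $(X,Y)=(0,\star)$, where $\star$ is an extra label. The loss is $\ell(y,a)=\mathbb I(y\ne\star,\ a\ne y)$.

Let $\mathcal F$ consist of one constant and the models

$$
f_\sigma(\pm1,\omega)=a_\omega^\pm,\qquad f_\sigma(0,\omega)=a_\omega^{-\sigma_\omega}.
$$

Every $f_\sigma$ has zero loss under every distribution of the family, so $\mathcal R_n(\ell\circ\mathcal F)\le1/\sqrt n$. Under $\mathbb P_\sigma$, the model $f_\sigma$ has law $\frac1{2k}\sum_i(\delta_{a_i^+}+\delta_{a_i^-})$ on every $W$ and every $W^c$. This proves (a).

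*Unobserved signs.* Draw $\sigma$ uniformly. It suffices to prove the lower bound on average over $\sigma$. Let $O$ be the set of $\omega$ whose sign does not appear in the sample. The probability that $\omega\in O$ is the same for all $\omega$, and is at least $1-n/(2|\Omega|)\ge1/2$. Given the data and the learner's seed, the signs on $O$ are independent and uniform.

Let $\kappa_\omega^\pm$ be the law of $\tilde f(\pm1,\omega)$, and put

$$
\nu_\omega=\mathbb I(\omega\in O)(\kappa_\omega^+-\kappa_\omega^-),\qquad
w_\omega^\pm=\mathbb I(\omega\in O)\,\kappa_\omega^\pm(\mathcal A\setminus\{a_\omega^\pm\}).
$$

The conditional expected risk is at least $\frac14\operatorname{avg}_\Omega(w^++w^-)$. Therefore

$$
\mathbb E\operatorname{avg}_\Omega(w^++w^-)\le2^{-9}. \tag{8}
$$

The law of the prediction given $S=\omega$ equals $\sigma_\omega\nu_\omega/4$ plus a measure determined by the data and the seed. Since $\nu_\omega=0$ outside $O$, we may replace $\sigma$ in this expression by fresh signs $\xi$, independent of the data. We will also use that $\mathbb E\|z+Z\|\ge\mathbb E\|Z\|$ for any seminorm, fixed $z$ and symmetric $Z$.

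*The term $\rho_N$.* Take $v'=1$ and $k=N$. Choose the outputs so that $\mathbb E\|\sum_i\xi_i(\delta_{a_i^+}-\delta_{a_i^-})\|\ge r(N)/2$. The $J$ sets in $\mathcal W$ partition $\Omega$. Integrating out the signs outside $W$ by Jensen's inequality, and then using symmetry, gives

$$
\mathbb E\Delta_W(\tilde f)\ge\frac1{4N}\mathbb E\Big\|\sum_{\omega\in W}\xi_\omega\nu_\omega\Big\|.
$$

For suitable probability measures $\lambda_\omega^\pm$,

$$
\nu_\omega=\mathbb I(\omega\in O)(\delta_{a_\omega^+}-\delta_{a_\omega^-})+w_\omega^+(\lambda_\omega^+-\delta_{a_\omega^+})-w_\omega^-(\lambda_\omega^--\delta_{a_\omega^-}).
$$

By Jensen's inequality over $O$, the signed sum of the first parts has expected norm at least $r(N)/4$. By Lemma A.1(d), the other two parts together contribute at most

$$
2r(N)\,\mathbb E\sqrt{2\operatorname{avg}_W(w^++w^-)}.
$$

By concavity and (8), the average of this quantity over $W\in\mathcal W$ is at most $r(N)/8$. Hence $\mathbb E\Delta_{\mathcal W}(\tilde f)\ge\rho_N/32$.

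*The term involving $v$.* Take $v'=v$ and $k=\lceil N/v\rceil$. Let all pairs of outputs equal one pair $(a^+,a^-)$, chosen so that $g(a^+)-g(a^-)\ge D/2$ for some $g\in\mathcal G$. Set $h_\omega=\nu_\omega(g)$. Then

$$
h_\omega\ge\frac D2\,\mathbb I(\omega\in O)-D(w_\omega^++w_\omega^-),
$$

so (8) gives $\mathbb E\operatorname{avg}_\Omega|h|\ge D/8$.

For $z\in\mathbb R^\Omega$, define the seminorm $M(z)=\max_{W\in\mathcal W}|\operatorname{avg}_Wz-\operatorname{avg}_{W^c}z|$. Testing with $g$ and using symmetry gives

$$
\mathbb E\Delta_{\mathcal W}(\tilde f)\ge\tfrac14\,\mathbb EM\big((\xi_\omega|h_\omega|)_\omega\big).
$$

Cyclic shifts of the three coordinates act transitively on $\Omega$ and preserve $\mathcal W$. Thus the convex function $z\mapsto\mathbb E_\xi M((\xi_\omega z_\omega)_\omega)$ is invariant under these shifts. Averaging $|h|$ over the shifts can only decrease its value, and so

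$$
\mathbb E\Delta_{\mathcal W}(\tilde f)\ge\tfrac14\,\mathbb E\operatorname{avg}_\Omega|h|\cdot\mathbb EM(\xi)\ge\frac D{32}\mathbb EM(\xi).
$$

Since $\operatorname{avg}_W-\operatorname{avg}_\Omega=(1-\gamma)(\operatorname{avg}_W-\operatorname{avg}_{W^c})$ and $\mathbb E\operatorname{avg}_\Omega\xi=0$, we have $\mathbb EM(\xi)\ge\mathbb E\max_W\operatorname{avg}_W\xi$. The maximum over $\phi$ separates over the first coordinate. The last expectation is therefore that of the largest of $J$ independent means of $k$ signs. By Lemma A.4, it is at least $c\min\{1,\sqrt{\log J/k}\}$.

If $v\le N$, then $k\le2N/v$, and otherwise $k=1$. In both cases we obtain the second term of (5). Choosing the instance with the larger of the two lower bounds proves (b). ∎

**Proof of Theorem 5.2.** Let $b=\frac18\min\{1,\sqrt{d/(\gamma n)}\}$, $q=1$, $W=\{1\}$ and $\mathbb P(S=1)=\gamma$. The distributions are indexed by $\sigma\in\{\pm1\}^d$.

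- Given $S=0$, $X$ is Bernoulli$(1/2+b)$ and $Y=X$.
- Given $S=1$, $X=(i,z)$, where $i$ is uniform on $[d]$ and the sign $z$ equals $\sigma_i$ with probability $1/2+b$. The label is an independent fair bit.

For $\theta\in\{\pm1\}^d$, let $f_\theta$ predict $X$ when $S=0$, and $\mathbb I(z=\theta_i)$ when $S=1$. Let $\mathcal F$ consist of these models and the two constants.

All $f_\theta$ have risk $\gamma/2$, and each constant has risk at least $\gamma/2+1/8$. The positive rate of $f_\theta$ on $W^c$ exceeds that on $W$ by $2bH(\theta,\sigma)$, where $H$ is the normalized Hamming distance. In particular, $f_\sigma$ is perfectly fair, and the gaps of different models cannot cancel in a mixture.

Draw $\sigma$ uniformly, and draw a model from $Q$. By the risk assumption, this model is constant with probability at most $1/8$. Let $\hat\theta$ be its index, with a fixed arbitrary value if it is constant.

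If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is at most

$$
\frac{n\gamma}d\cdot\frac{4b^2}{1/4-b^2}\le\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Each coordinate of $\hat\theta$ is therefore wrong with probability at least $1/4$, as in Assouad's lemma. Hence $\mathbb E\Delta_W(Q)\ge2b(1/4-1/8)=b/4$. ∎

### A.3 Technical Lemmas

**Lemma A.1.**

*(a) $r(k)$ is nondecreasing and $\rho_k$ is nonincreasing.*

*(b) $r(k)\le2\sqrt{k/N}\,r(N)$ for $0\le k\le N$ and $N\ge1$.*

*(c) If $a_1,\dots,a_k$ are i.i.d. with law $\mu$, then $\mathbb E\|\sum_i(\delta_{a_i}-\mu)\|\le r(k)$.*

*(d) For probability measures $\mu_i,\mu_i'$ and weights $w_i\in[0,1]$,*

$$
\mathbb E\Big\|\sum_{i=1}^N\xi_iw_i(\mu_i-\mu_i')\Big\|\le2r(N)\sqrt{\operatorname{avg}_{[N]}w}.
$$

*Proof.* (a) Adding a pair with $a_i=a_i'$ shows that $r$ is nondecreasing. For $k\ge2$, a sum of $k$ vectors equals $1/(k-1)$ times the sum of its $k$ leave-one-out sums. Hence $r(k)\le\frac k{k-1}r(k-1)$.

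(b) Let $k\ge1$, and repeat each of $k$ pairs $j=\lfloor N/k\rfloor\ge N/(2k)$ times. The coefficient of a pair is a sum of $j$ signs. It has the law of a uniform sign times an independent copy of its absolute value. The inequalities of Jensen and Khinchin give $r(N)\ge r(jk)\ge\sqrt{j/2}\,r(k)$.

(c) This is symmetrization with an independent copy of the sample.

(d) Write $w_i(\mu_i-\mu_i')=\mathbb E[B_i(\delta_{a_i}-\delta_{a_i'})]$, with independent $B_i\sim\mathrm{Bernoulli}(w_i)$, $a_i\sim\mu_i$ and $a_i'\sim\mu_i'$. By Jensen's inequality, the left side is at most $\mathbb E\,r(\sum_iB_i)$. Now apply (b) and concavity of the square root. ∎

**Lemma A.2.** *Suppose $\mathbb Ee^{\lambda Z_T}\le e^{\lambda m+\lambda^2s^2/2}$ for every $T$ and every $\lambda>0$. Then $\mathbb E_TZ_T\le m+s\sqrt{2t}$ with probability at least $1-e^{-t}$, whatever the dependence between the $Z_T$.*

*Proof.* By convexity, $\mathbb Ee^{\lambda\mathbb E_TZ_T}\le\mathbb E_T\mathbb Ee^{\lambda Z_T}$. Apply Chernoff's bound. ∎

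**Lemma A.3.** *Let $(s_j,a_j)$, $j\le k$, be i.i.d., with $k\le n$. Suppose $g(a_0)=0$ for all $g\in\mathcal G$. Let $\mathcal V$ have VC dimension at most $v$, with $p_V\le p\le1$ for all $V\in\mathcal V$, and assume $np\ge v\log(e/p)$. Put*

$$
Z=\sup_{V\in\mathcal V,\,g\in\mathcal G}\Big|\sum_{j\le k}\big(\mathbb I(s_j\in V)g(a_j)-\mathbb E[\mathbb I(s_j\in V)g(a_j)]\big)\Big|.
$$

*Then, for $t\ge1$,*

$$
\|Z\|_{L^t}\le C\Big(np\,\rho_{\lceil np\rceil}+D\sqrt{np\,(v\log(e/p)+t)}+Dt\Big).
$$

The *counting case* is $\mathcal A=\{0,1\}$, $\mathcal G=\{\mathrm{id}\}$, $a_0=0$ and $a_j\equiv1$ for $j\ge1$. There $D=1$ and $r(m)\le\sqrt m$.

*Proof.* The variances sum to at most $npD^2$. By Talagrand's inequality, it suffices to bound $\mathbb EZ$. Symmetrization gives

$$
\mathbb EZ\le2\,\mathbb E\max_{V\in\mathcal V}\Big\|\sum_{j:s_j\in V}\xi_j(\delta_{a_j}-\delta_{a_0})\Big\|.
$$

Condition on the sample, and regard the traces $\{j:s_j\in V\}$ as subsets of $[n]$. Let $K$ be the maximum of $\lceil np\rceil$ and the largest size of a trace.

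Put $\mathcal N_0=\{\emptyset\}$. For $i\ge1$, let $\mathcal N_i$ be a maximal family of traces with pairwise distances greater than $2^{-i}K$. The packing bound gives $\log|\mathcal N_i|\le Cv(\log(e/p)+i)$. Once $2^{-i}K<1$, the family $\mathcal N_i$ contains every trace.

Link each member of $\mathcal N_i$ to a member of $\mathcal N_{i-1}$ within distance $2^{1-i}K$. The difference of the two signed sums along a link has at most $2^{1-i}K$ nonzero terms. By Lemma A.1(b), its norm has mean at most $2\cdot2^{(1-i)/2}r(K)$. Changing one of its signs changes that norm by at most $2D$. By bounded differences and the sub-Gaussian maximal inequality, the expected largest norm of a link at level $i$ is at most

$$
C\,2^{-i/2}\Big(r(K)+D\sqrt{Kv(\log(e/p)+i)}\Big).
$$

Summing over levels and averaging over the sample gives

$$
\mathbb EZ\le C\Big(\mathbb E\,r(K)+D\sqrt{v\log(e/p)\,\mathbb EK}\Big). \tag{9}
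$$

Let $Z^0$ be the variable $Z$ in the counting case. We have $K\le2np+Z^0$. Applying (9) to $Z^0$ gives $\mathbb EK\le2np+C\sqrt{np\,\mathbb EK}$, and hence $\mathbb EK\le Cnp$. Finally, $r(K)\le K\rho_{\lceil np\rceil}$ by Lemma A.1(a). Substituting both bounds in (9) completes the proof. ∎

**Lemma A.4.** *Let $\zeta_1,\dots,\zeta_J$, with $J\ge2$, be independent means of $k$ uniform signs. Then $\mathbb E\max_l\zeta_l\ge c\min\{1,\sqrt{\log J/k}\}$.*

*Proof.* Let $j=\min\{k,\lceil\log_{11}J\rceil\}$. Split the $k$ signs into $j$ blocks, each of size at least $k/(2j)$. A sum of $m$ signs has fourth moment at most $3m^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt m/2$ with probability at least $3/32>1/11$. Hence $\zeta_l\ge\sqrt{j/(8k)}$ with probability at least $11^{-j}\ge1/(11J)$. Applying Jensen's inequality to $\zeta_J$ gives

$$
\mathbb E\max_l\zeta_l\ge\mathbb E\max\{0,\zeta_1,\dots,\zeta_{J-1}\}\ge(1-e^{-1/22})\sqrt{j/(8k)}.\qquad∎
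$$

### A.4 Examples of $\mathcal G$ in Theorem 4.1

Let $\mu=\sum_{i\le k}\xi_i(\delta_{a_i}-\delta_{a_i'})$.

**Example A.5 (Wasserstein distance).** For the 1-Lipschitz functions on $[0,1]$, we have $\|\mu\|=\int_0^1|\mu((z,1])|\,dz$. For each $z$, the integrand has second moment at most $k$. Hence $\rho_k\le1/\sqrt k$.

**Example A.6 (Sigmoid IPM and Kolmogorov–Smirnov distance).** Let $\mathcal G$ consist of monotone functions from $\mathbb R$ to $[0,1]$. Replacing $g$ by $1-g$ if necessary, assume that each is nondecreasing. Sort the $a_i$. By summation by parts, $|\sum_i\xi_ig(a_i)|$ is at most the largest absolute tail sum of the signs in that order. By Doob's inequality, this has mean at most $2\sqrt k$. The same holds for the $a_i'$, so $\rho_k\le4/\sqrt k$.

**Example A.7 (MMD).** Let $\mathcal G$ be the unit ball of a reproducing kernel Hilbert space whose kernel is at most one on the diagonal. Then $\mathbb E\|\mu\|^2=\sum_i\|\delta_{a_i}-\delta_{a_i'}\|^2\le4k$. Hence $\rho_k\le2/\sqrt k$ on any output space.
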